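# The critical density for nonuniform multichannel sampling of bandlimited functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Papoulis' sampling scheme a bandlimited function passes through $M$ filters, and all $M$ outputs are read at the same points. We determine the critical density of stable nonuniform sampling for this scheme in every dimension, for every bounded spectrum $\Omega$ and every measurable filter bank $H:\Omega\to\mathbb C^M$ with $|H|$ bounded above and below. It is the supremum of $|H^{-1}(W)|/((2\pi)^d\dim W)$ over the nonzero subspaces $W\subseteq\mathbb C^M$. No set of smaller lower density is a set of sampling, and every lattice of larger density becomes one after an arbitrarily small perturbation. If $\Omega$ is compact and the filters are analytic off a closed null set, the lattice can be replaced by any relatively separated set whose lower density exceeds the critical value.

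In particular, the necessary density for multivariate sampling with derivatives is sharp. For compact spectra, any larger density is sufficient for a generic set of points. This also gives the sharp gap condition for generic sampling with derivatives.

**AMS:** 42C15, 94A20, 41A05

## 1 Introduction

This paper concerns sensors that record several quantities at one location. Such a sensor may measure a field and its gradient, the values of the field on a small rigid bunch of points, or its state at several times. In each case it returns $M$ filtered versions of a bandlimited function $f$. We ask how many sensors per unit volume are needed for stable recovery of $f$, and where they may be placed.

### 1.1 Sampling with one channel

Landau [15] showed that a set of sampling for functions with spectrum in $\Omega\subseteq\mathbb R^d$ has lower density at least $|\Omega|/(2\pi)^d$. When $\Omega$ is an interval, every separated set of larger density is a set of sampling [5]. For other spectra this converse fails, but sets of sampling exist arbitrarily near Landau's density [2, 8, 9]. For compact spectra, Olevskii and Ulanovskii [20] obtained such sets by slightly perturbing a lattice.

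### 1.2 Derivatives and bunched sampling

Gröchenig and Razafinjatovo [12] extended Landau's necessary condition to sampling with derivatives. When $\Omega$ is an interval, the matching sufficient condition was proved by Gröchenig, Romero and Stöckler [13].

In several variables, Adcock, Gataric and Hansen [1] gave a sufficient condition on the largest gap, with explicit frame bounds. They also treated univariate bunched sampling. Their conditions require substantially more samples than the necessary density.

### 1.3 General filters

Derivatives and bunches are two instances of the scheme of Papoulis [21]. The last problem posed in [1] is to find what happens to the sampling density when the filters are arbitrary and the points are nonuniform.

For uniform and periodic points, stability reduces to a rank condition on a family of aliasing matrices; see [21] and, for a recent multivariate treatment, [11]. This tests a given set, but does not identify the attainable densities. For some natural filters, uniform sampling gains nothing from the additional channels [3]. Necessary density conditions for general systems, with a separate sampling set for each output, are due to Venkataramani and Bresler [22].

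Here all outputs share the same points, so measurements can only be chosen in blocks of $M$. The results of [8, 9] thin out a dense frame, and for blocks this does not in general reach the critical density (Remark 3.3).

### 1.4 Main results of the paper

Theorem 3.1 identifies the critical density $\rho(\Omega,H)$ for every bounded spectrum and every measurable filter bank with $|H|$ bounded above and below. Part (a) is the necessary condition. Part (b) shows that every lattice of density above $\rho(\Omega,H)$ has arbitrarily small perturbations that are sets of sampling. Part (c) replaces the lattice by an arbitrary relatively separated set, for compact spectra and piecewise analytic filters.

Section 4 treats derivatives of order at most $k$ on rigid bunches of $s+1$ points. These divide Landau's density by exactly $(s+1)\binom{k+d}{d}$. Corollary 4.2 shows that one generic set serves all $k$ and all compact spectra that satisfy the strict density inequality. Corollary 4.3 gives the sharp gap condition for generic sets. In contrast to [1], our frame bounds are not explicit.

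The proofs use two tools from elsewhere. One is the stationarity argument of Blomenhofer and Casarotti [6] for secant varieties, which builds on work of Ådlandsvik and Nenashev. The other is the theorem of Marcus, Spielman and Srivastava [17], which was applied to exponential frames in [19].

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and set $\mu(E)=|E|/(2\pi)^d$. The Fourier transform is $\hat f(\omega)=\int f(x)e^{-i\omega\cdot x}dx$, so that $\|f\|^2=\int|\hat f|^2d\mu$. The ball of radius $\eta$ about the origin is $\mathcal B_\eta$. Cubes are half-open and parallel to the axes.

Let $\Omega\subseteq\mathbb R^d$ be a bounded measurable set of positive measure. Put $m_\Omega=\sup_{\omega\in\Omega}|\omega|$, and let $\mathrm B(\Omega)$ be the space of $f\in L^2(\mathbb R^d)$ with $\hat f=0$ almost everywhere off $\Omega$.

A *filter bank* is a measurable map $H:\Omega\to\mathbb C^M$ with $0<\inf|H|\le\sup|H|<\infty$. A sensor at $x$ returns
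$$S_xf=\int_\Omega H(\omega)\hat f(\omega)e^{i\omega\cdot x}\,d\mu(\omega)\in\mathbb C^M .$$
We call $H$ *piecewise analytic* if there is an open set $U$ with $|\Omega\setminus U|=0$ such that $H$ agrees on $\Omega\cap U$ with a real-analytic function on $U$.

Point sets are indexed families $\Lambda=\{x_n\}_{n\in I}$. Such a family is *relatively separated* if the number of its points in a unit cube is uniformly bounded. Its lower density is
$$D^-(\Lambda)=\liminf_{L\to\infty}\ \inf_Q\frac{\#(\Lambda\cap Q)}{L^d},$$
where $Q$ ranges over cubes of side $L$. An *$\eta$-perturbation* of $\Lambda$ is a family $\{\tilde x_n\}_{n\in I}$ with $|\tilde x_n-x_n|\le\eta$ for all $n$. It has the same lower density as $\Lambda$.

Put $A_\Lambda=\sum_nS_{x_n}^*S_{x_n}$. A relatively separated $\Lambda$ is a *set of sampling* for $(\Omega,H)$ if there are $A,B>0$ such that
$$A\|f\|^2\le\langle A_\Lambda f,f\rangle=\sum_{n\in I}|S_{x_n}f|^2\le B\|f\|^2,\qquad f\in\mathrm B(\Omega).\tag{2.1}$$

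We use three known results. The first is the Plancherel–Pólya inequality. For relatively separated $\Lambda$ there is a constant $C$ such that, for all $g\in\mathrm B(\Omega)$ and all $\eta$-perturbations with $\eta\le1$,
$$\sum_n|g(x_n)|^2\le C\|g\|^2,\qquad\sum_n|g(\tilde x_n)-g(x_n)|^2\le C\eta^2\|g\|^2.\tag{2.2}$$
This applies to each component of $x\mapsto S_xf$. Hence the upper bound in (2.1) is automatic, and sufficiently small perturbations of a set of sampling are sets of sampling.

The second is the Logvinenko–Sereda theorem [16]. If $|E\cap Q|$ is bounded below by a positive constant over all cubes $Q$ of some fixed size, then there is $c>0$ with $\int_E|g|^2\ge c\|g\|^2$ for all $g\in\mathrm B(\Omega)$.

The third is the theorem of [17], in the higher-rank form due to Cohen, Bownik and Brändén; see [7, Theorem 1.1] and [10].

**Theorem 2.1.** *Let $X_1,\dots,X_m$ be independent positive semidefinite random matrices, each taking finitely many values. If $\sum_i\mathbb EX_i\le I$ and $\mathbb E\operatorname{tr}X_i\le\epsilon$ for all $i$, then $\|\sum_iX_i\|\le(1+\sqrt\epsilon)^2$ with positive probability.*

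## 3 Nonuniform sampling with a filter bank

For a subspace $W\subseteq\mathbb C^M$ let $\Omega_W=\{\omega\in\Omega:H(\omega)\in W\}$. Define
$$\rho(\Omega,H)=\sup_{W\neq\{0\}}\frac{\mu(\Omega_W)}{\dim W}.$$

**Theorem 3.1.** *Let $\Omega\subseteq\mathbb R^d$ be bounded and of positive measure, let $H$ be a filter bank on $\Omega$, and let $\eta>0$.*

*(a) Every set of sampling $\Lambda$ for $(\Omega,H)$ satisfies $D^-(\Lambda)\ge\rho(\Omega,H)$.*

*(b) Every lattice of density greater than $\rho(\Omega,H)$ has an $\eta$-perturbation that is a set of sampling. Thus $\rho(\Omega,H)$ is the infimum of the lower densities of sets of sampling.*

*(c) Suppose that $\Omega$ is compact and $H$ is piecewise analytic. Then every relatively separated $\Lambda$ with $D^-(\Lambda)>\rho(\Omega,H)$ has an $\eta$-perturbation that is a set of sampling.*

On the frequencies in $\Omega_W$, a sensor delivers at most $\dim W$ independent numbers. The theorem says that this count alone determines the critical density. In particular, $M$ channels reduce Landau's density by the full factor $M$ if and only if $|\Omega_W|\le|\Omega|\dim W/M$ for every $W$.

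**Example 3.2.** (i) Sample $f$ and its Hilbert transform, with $\Omega=[-a,b]$ and $a,b>0$. Then $H=(1,-i\operatorname{sgn}\omega)$ and $\rho=\max\{a,b\}/2\pi$. The gain is a factor of two only when $a=b$.

(ii) Sample the heat flow of $f$ at distinct times $t_1,\dots,t_M$, with $\Omega=[-\pi,\pi]$. Then $H_j=e^{-t_j\omega^2}$ and $\rho=1/M$. However, no lattice $a\mathbb Z$ with $a>1$ is a set of sampling (compare [3]). Indeed, every channel maps $\sin(\pi x/a)$ to a multiple of itself, so multiplying this function by slowly varying envelopes contradicts (2.1). The perturbation in (b) and (c) therefore cannot be omitted.

**Remark 3.3.** For one channel and compact $\Omega\subseteq[-\pi,\pi]$, the critical density is approached by subsets of $\mathbb Z$ [8]. This fails for several channels. Take $\Omega=[-\pi,\pi]$ and $H=(1,e^{i\omega},e^{3i\omega})$, so that $\rho=1/3$. A set $\Lambda\subseteq\mathbb Z$ can be a set of sampling only if $\Lambda+\{0,1,3\}=\mathbb Z$. By a result of Newman [18], this requires density at least $2/5$.

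The rest of this section proves Theorem 3.1.

### 3.1 The necessary condition

The argument follows Landau's method. We state it as an eigenvalue count, which is needed again in §3.4.

**Lemma 3.4.** *Let $\Gamma$ be a set of sampling and let $\epsilon>0$. There is $\theta>0$ such that, for all sufficiently large cubes $Q$, the operator $A_{\Gamma\cap Q}$ has at least $(1-\epsilon)\mu(\Omega)|Q|$ eigenvalues in $[\theta,\infty)$.*

*Proof.* Let $A_\Gamma\ge aI$ with $a>0$. Write $A_\Gamma=A_1+A_2+A_3$, where $A_3=A_{\Gamma\setminus Q}$, and $A_1$, $A_2$ are the spectral parts of $A_{\Gamma\cap Q}$ in $[\theta,\infty)$ and $[0,\theta)$.

Define $T$ on $\mathrm B(\Omega)$ by $\langle Tf,f\rangle=\int_Q|f|^2$. Then $0\le T\le I$ and $\operatorname{tr}T=\mu(\Omega)|Q|$. Let $\check H\in L^2$ be the inverse Fourier transform of $H$, extended by zero. We have
$$\operatorname{tr}(A_3T)=\sum_{\gamma\in\Gamma\setminus Q}\int_Q|\check H(\gamma-y)|^2dy=\int|\check H(z)|^2\,\#\big(\Gamma\cap((Q+z)\setminus Q)\big)\,dz .$$
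If $Q$ has side $L\ge1$, the last count is at most $C\min\{L^d,(1+|z|)L^{d-1}\}$. By dominated convergence, $\operatorname{tr}(A_3T)=o(|Q|)$, uniformly in the position of $Q$.

Let $P$ be the orthogonal projection onto the orthogonal complement of the range of $A_\Gamma^{-1}A_1$. Then $P=PA_\Gamma^{-1}(A_2+A_3)$. Since $\|A_\Gamma^{-1}A_2\|\le\theta/a$ and $\|A_\Gamma^{-1}A_3^{1/2}\|^2\le1/a$,
$$\operatorname{tr}T\le\operatorname{rank}A_1+\|PT^{1/2}\|_{\rm HS}^2\le\operatorname{rank}A_1+\frac{2\theta^2}{a^2}\operatorname{tr}T+\frac2a\operatorname{tr}(A_3T).$$
Now take $\theta=a\sqrt\epsilon/2$. ∎

*Proof of Theorem 3.1(a).* Let $|\Omega_W|>0$. A set of sampling $\Lambda$ for $(\Omega,H)$ is also one for $(\Omega_W,H)$. On $\mathrm B(\Omega_W)$, each $S_x$ has rank at most $\dim W$. Lemma 3.4 therefore gives $\#(\Lambda\cap Q)\dim W\ge(1-\epsilon)\mu(\Omega_W)|Q|$ for all large $Q$. ∎

For the remainder of Section 3 we dilate $\mathbb R^d$ and rescale $H$ so that $\mu(\Omega)=1$ and $|H|\le1$. We also assume that $\eta\le1$, and write $\rho=\rho(\Omega,H)$. The map $z\mapsto S_z$ is entire, and
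$$\|S_z\|\le e^{m_\Omega|\operatorname{Im}z|},\qquad z\in\mathbb C^d.\tag{3.1}$$

### 3.2 From pointwise estimates to frames

Call a relatively separated set $X$ *$\epsilon$-determining* if there is $K>0$ such that
$$|S_yf|^2\le\epsilon\|f\|^2+K\langle A_Xf,f\rangle,\qquad y\in\mathbb R^d,\ f\in\mathrm B(\Omega).\tag{3.2}$$
The next lemma completes such a set to a set of sampling, using a sparse reserve of points. Its value of $\epsilon$ does not depend on $K$.

**Lemma 3.5.** *Let $Y=\{y_n\}_{n\ge1}$ be relatively separated with $D^-(Y)>0$. There is $\epsilon>0$ such that, for every $\epsilon$-determining set $X$, some $\eta$-perturbation $\tilde Y$ of $Y$ makes $X\cup\tilde Y$ a set of sampling.*

*Proof.* Apply the Logvinenko–Sereda theorem on $Y+\mathcal B_\eta$ to the components of $y\mapsto S_yf$. Since $\inf|H|>0$, the mean of $A_{Y+t}$ over $t\in\mathcal B_\eta$ is bounded below. By (2.2), $t\mapsto A_{Y+t}$ is norm continuous. Hence there are $c>0$, an integer $r$, and points $t_j\in\mathcal B_\eta$, $j\in\mathbb Z/r\mathbb Z$, with
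$$\bar A:=\frac1r\sum_jA_{Y+t_j}\ge cI .$$
Choose $\epsilon$ so small that $\beta:=(1+\sqrt{rM\epsilon/c})^2-1$ satisfies $r\beta\le1/2$.

Let $X$ satisfy (3.2), and put
$$G=\bar A+\frac{cK}{\epsilon}A_X,\qquad T_{n,j}=G^{-1/2}S_{y_n+t_j}^*S_{y_n+t_j}G^{-1/2},\qquad\bar T=G^{-1/2}\bar AG^{-1/2}\le I.$$
By (3.2), $S_y^*S_y\le(\epsilon/c)G$. Since $S_y$ has rank at most $M$, we get $\operatorname{tr}T_{n,j}\le M\epsilon/c$. We claim that there are indices $j(n)$ such that
$$U_l:=\sum_nT_{n,j(n)+l}\le\bar T+\beta I\qquad\text{for all }l\in\mathbb Z/r\mathbb Z.\tag{3.3}$$

We use the block-diagonal device of [17, 7]. Fix an orthonormal basis of $\mathrm B(\Omega)$, and compress $T_{n,j}$ and $\bar T$ to the span of its first $q$ vectors. For $n\le q$ let $X_n=\bigoplus_lT_{n,j(n)+l}$, where the $j(n)$ are independent and uniform. Add deterministic matrices obtained by dividing $\bigoplus_l(I-\bar T)$ into equal parts of trace at most $rM\epsilon/c$.

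The expectations of all these matrices sum to at most $I$. Theorem 2.1 thus gives the compressed form of (3.3), with the sum restricted to $n\le q$. Let $q\to\infty$ along a subsequence on which each $j(n)$ is eventually constant. This proves (3.3).

Since $\sum_lU_l=r\bar T$, it follows that $U_0\ge\bar T-(r-1)\beta I\ge\bar T-\frac12I$. For $\tilde Y=\{y_n+t_{j(n)}\}$ this gives
$$A_{\tilde Y}+\frac{cK}\epsilon A_X\ge\frac12G\ge\frac c2I .$$
Hence $X\cup\tilde Y$ is a set of sampling. ∎

### 3.3 Perturbations of lattices

We first solve a finite-dimensional version of the problem. The proof adapts the stationarity lemma of [6]. For derivatives, an earlier result of this kind is the asymptotic theorem of Alexander and Hirschowitz [4].

**Lemma 3.6.** *Let $F\subseteq\Omega$ be finite, and define $s_x:\mathbb C^F\to\mathbb C^M$ by*
$$s_xc=\sum_{\omega\in F}c_\omega e^{i\omega\cdot x}H(\omega).$$
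*Let $n\ge1$ be an integer such that $\#(F\cap\Omega_W)\le n\dim W$ for all subspaces $W$. Then $\bigcap_{i=1}^{n+M}\ker s_{x_i}=\{0\}$ for almost every $(x_1,\dots,x_{n+M})$.*

*Proof.* For $X=(x_1,\dots,x_l)$ put
$$N(X)=\bigcap_i\ker s_{x_i},\qquad W(X)=s_0N(X).$$
The minors of the defining system are analytic in $X$. Thus $\dim N(X)$ takes its minimum value $\nu_l$ for almost every $X$. We have $\nu_0=\#F$.

Multiplication by $(e^{i\omega\cdot t})_{\omega\in F}$ maps $N(X)$ onto $N(X-t)$. It follows that $\dim N(0,X)=\nu_{l+1}$ for almost every $X$, and that
$$s_tN(X)=W(X-t).\tag{3.4}$$
In particular, $\dim W(X)=r_l:=\nu_l-\nu_{l+1}$ almost everywhere. Since $W(X,x)\subseteq W(X)$, the sequence $r_l$ is nonincreasing.

Suppose that $\nu_{n+M}>0$. Distinct exponentials are linearly independent, so $x\mapsto s_xc$ does not vanish identically when $c\ne0$. Hence $r_{n+M}\ge1$. The $M+1$ numbers $r_n,\dots,r_{n+M}$ lie in $\{1,\dots,M\}$, so $r_l=r_{l+1}$ for some $l$ with $n\le l<n+M$.

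Nested subspaces of equal dimension coincide. For almost every $(x_1,\dots,x_{l+1})$ we therefore have
$$W(x_1,\dots,x_l)=W(x_1,\dots,x_{l+1})=W(x_2,\dots,x_{l+1}).$$
Applying this $l$ times gives $W(X)=W(X')$ for almost every pair of $l$-tuples. By Fubini's theorem, $W(X)$ equals one fixed subspace $W$ almost everywhere.

Now use (3.4). For almost every $X$ and every $c\in N(X)$, we have $s_tc\in W$ for almost all $t$. Independence of the exponentials gives $c_\omega H(\omega)\in W$ for every $\omega$. Thus $N(X)$ is supported on $F'=F\cap\Omega_W$.

Define $\nu'_j$ and $r_j'$ as above, with $F'$ in place of $F$. We have just shown that $\nu_l'=\nu_l$ and $r_l'=\dim W$. Since $r_j'$ is nonincreasing,
$$\nu_l=\#F'-\sum_{j=0}^{l-1}r_j'\le\#F'-l\dim W\le0 .$$
This contradicts $\nu_l\ge\nu_{n+M}>0$. ∎

*Proof of Theorem 3.1(b).* Let $\Gamma$ be a lattice of density $D>\rho$. Choose an integer $q$ and a number $\rho'$ with $\rho<\rho'<D(1-q^{-d})$. Reserve $Y=q\Gamma$, and let $\epsilon$ be given by Lemma 3.5. It suffices to find an $\epsilon$-determining $\eta$-perturbation of $\Gamma\setminus Y$.

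For an integer $N$, let $v_N$ be the covolume of $NY$. Let $\Sigma_N=\{\omega:\omega\cdot NY\subseteq2\pi\mathbb Z\}$ be the dual lattice, with fundamental domain $\Delta_N$. Then $\mu(\Delta_N)=1/v_N$. Take $\xi$ uniformly distributed in $\Delta_N$, and put $F_\xi=(\xi+\Sigma_N)\cap\Omega$. As $\Omega$ is bounded, $\#F_\xi\le C_0v_N$ with $C_0$ independent of $N$.

For every bounded measurable set $E$,
$$v_N^{-1}\#\big((\xi+\Sigma_N)\cap E\big)\longrightarrow\mu(E)\quad\text{in probability as }N\to\infty.\tag{3.5}$$
This is clear for finite unions of cubes. The general case follows by approximation in measure, since the left side always has mean $\mu(E)$.

We need this estimate for all the sets $\Omega_W$ at once. Given $W_0\ne\{0\}$, the sets $\{\omega\in\Omega:\operatorname{dist}(H(\omega),W_0)\le\beta\}$ decrease to $\Omega_{W_0}$ as $\beta\downarrow0$. One of them has $\mu$-measure less than $\rho'\dim W_0$. It contains $\Omega_W$ for every $W$ near $W_0$ in the Grassmannian. By compactness, finitely many such sets serve all $W$.

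Using (3.5), fix $N$ so large that
$$\#(F_\xi\cap\Omega_W)\le\rho'v_N\dim W\quad\text{for all }W\tag{3.6}$$
holds with probability greater than $1-\epsilon/(2C_0)$. We also require that $p:=D(1-q^{-d})v_N\ge\lceil\rho'v_N\rceil+M$.

The set $\Gamma\setminus Y$ consists of $p$ cosets of $NY$. Write $s_x^\xi$ for the map in Lemma 3.6 with $F=F_\xi$. By that lemma and Fubini's theorem, we can choose $x_1,\dots,x_p$ within $\eta$ of the coset representatives so that $(s^\xi_{x_i})_{i\le p}$ is injective for almost every $\xi$ satisfying (3.6). For some $\sigma>0$, this map is then bounded below by $\sigma$ for all $\xi$ outside a set $\Xi$ of probability at most $\epsilon/(2C_0)$.

Let $E=\Omega\cap(\Xi+\Sigma_N)$, so that $\mu(E)\le\epsilon/2$. Let $X=\{x_1,\dots,x_p\}+NY$. Write $f=f_1+f_2$, where $\hat f_1=\hat f\,1_E$. Parseval's identity on $\Delta_N$ gives
$$\langle A_Xf,f\rangle=\frac1{v_N}\int_{\Delta_N}\sum_{i=1}^p\big|s_{x_i}^\xi(\hat f|_{F_\xi})\big|^2d\mu(\xi)\ge\frac{\sigma^2}{v_N}\|f_2\|^2 .$$
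Also $|S_yf|^2\le2\mu(E)\|f_1\|^2+2\|f_2\|^2$. Hence (3.2) holds with $K=2v_N/\sigma^2$. ∎

### 3.4 Perturbations of arbitrary sets

The idea is to transfer large determinants from a set supplied by (b) to a perturbation of $\Lambda$. A matching upper bound then shows that most further samples are already determined, up to an exponentially small error. Using this at many scales gives (3.2).

We need two more lemmas. The first rests on the truncation method of Helms and Thomas [14].

**Lemma 3.7.** *Let $\Omega$ be compact, let $H$ be piecewise analytic, and let $\epsilon>0$. There is $b>0$ with the following property. For every cube $Q$ of sufficiently large side $L$, there is a subspace $V\subseteq\mathrm B(\Omega)$ with $\dim V\le(1+\epsilon)L^d$ such that*
$$|S_xf|\le e^{-bL}\|f\|\qquad\text{whenever }f\perp V\text{ and }\operatorname{dist}(x,Q)\le1.$$

*Proof.* By translation we may centre $Q$ at the origin. We shall approximate the functions
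$$\omega\mapsto H_j(\omega)e^{i\omega\cdot x},\qquad|x|_\infty\le L/2+1,\tag{3.7}$$
uniformly on $\Omega$, with error exponentially small in $L$, from one space of dimension at most $(1+\epsilon)L^d$. We then take $V$ to consist of the inverse Fourier transforms of the complex conjugates of its elements. Let $\beta>0$ be small.

First consider pure exponentials on a frequency cube $C$ of side $a$. We claim that there is a space $\mathcal E_C$ of dimension at most $(1+2\beta)^{2d}\mu(C)L^d$ which approximates every $e^{i\omega\cdot x}$ with $|x|_\infty\le(1+\beta)L/2$ on $C$, with error $O(e^{-b_1L})$. Here $b_1=b_1(a,\beta)>0$.

By translating and taking tensor products, we may assume that $d=1$ and that $C$ is centred at $0$. Put $P=(1+\beta)a$ and $q=\lfloor\beta^2aL/(4e)\rfloor$. Let $\chi$ be the convolution of $1_{[-P/2,P/2]}$ with $q$ copies of the uniform probability density on $[-\beta a/(2q),\beta a/(2q)]$. Then $\chi=1$ on $C$, and $\chi=0$ on $C+nP$ for integers $n\neq0$. Therefore, for $\omega\in C$,
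$$e^{i\omega x}=\frac1P\sum_{\nu\in(2\pi/P)\mathbb Z}\hat\chi(\nu-x)e^{i\nu\omega},\qquad|\hat\chi(t)|\le P\Big(\frac{\beta L}{2e|t|}\Big)^q .$$
The terms with $|\nu|>(1+2\beta)L/2$ contribute $O(Le^{-q})$. The other terms span the required space.

Next we cover $\Omega$. With $U$ as in the definition of piecewise analyticity, $\Omega\setminus U$ is a compact null set. Choose $r>0$ so that its $2r$-neighbourhood has $\mu$-measure at most $\beta$. Let $\Omega_0$ be $\Omega$ with the open $r$-neighbourhood removed. This is a compact subset of $U$.

Take a grid of cubes of small side $a$. Those meeting $\Omega$ have total $\mu$-measure at most $1+\beta$. Those meeting $\Omega$ but not $\Omega_0$ have total $\mu$-measure at most $\beta$. On a cube $C$ of the latter kind, we approximate (3.7) from $\sum_jH_j\mathcal E_C$.

Suppose instead that $C$ contains a point $\omega^0\in\Omega_0$. Expand $H_j$ in powers of the variables $\sin(\omega_l-\omega_l^0)$, $1\le l\le d$. By compactness, the coefficients of degree $m$ are bounded by $C_1^{m+1}$, uniformly in $\omega^0$. If $a$ is small enough, truncation at degree $m$ has error $O(2^{-m})$ on $C\cap\Omega$.

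The truncation is a combination of exponentials $e^{i\nu\cdot\omega}$ with $|\nu|_\infty\le m$, whose coefficients have absolute sum at most $C_2^{m+1}$. Take $m=\lfloor\beta'L\rfloor$, where $0<\beta'<\beta/2$ and $\beta'\log C_2<b_1/2$. Applying the claim to each $e^{i\omega\cdot(x+\nu)}$ shows that $\mathcal E_C$ itself approximates (3.7) with exponentially small error.

The total dimension is at most $(1+2\beta)^{2d}(1+\beta+M\beta)L^d$, which suffices for small $\beta$. ∎

The second lemma is a form of the classical logarithmic integral inequality.

**Lemma 3.8.** *There is $c_d>0$ such that, if $\|f\|\le1$ and $y_0\in\mathbb R^d$, then*
$$\log|S_{y_0}f|\le m_\Omega+c_d\int_{\mathbb R^d}\frac{\log|S_yf|}{(1+|y-y_0|)^{d+1}}\,dy .$$

*Proof.* Choose a unit vector $v\in\mathbb C^M$ with $\langle S_{y_0}f,v\rangle=|S_{y_0}f|$. For a unit vector $u\in\mathbb R^d$ let $g(\zeta)=\langle S_{y_0+\zeta u}f,v\rangle$. By (3.1) and the Poisson inequality in each half-plane,
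$$\log|g(\zeta)|\le m_\Omega|\operatorname{Im}\zeta|+\frac1\pi\int\frac{|\operatorname{Im}\zeta|}{|t-\zeta|^2}\log|g(t)|\,dt,\qquad\zeta\notin\mathbb R.$$
Average over $|\zeta|=1$. Since $\log|g|$ is subharmonic and $|g(t)|\le|S_{y_0+tu}f|\le1$, we obtain
$$\log|S_{y_0}f|\le m_\Omega+\frac2{\pi^2}\int_0^\infty\frac{\log|S_{y_0+tu}f|}{(1+t)^2}\,dt .$$
Now use $(1+t)^{-2}\ge t^{d-1}(1+t)^{-d-1}$ and average over $u$. ∎

*Proof of Theorem 3.1(c).*

**Step 0: choice of constants.** By (b), there is a set of sampling $\Gamma$ which is a perturbation of a lattice of density less than $D^-(\Lambda)$. Partition $\mathbb R^d$ into a grid of cubes of side $\ell\ge3$, called cells. Take $\ell$ so large that each cell contains at least two more points of $\Lambda$ than of $\Gamma$.

In each cell, put one point of $\Lambda$ into a set $Y$ and another into a set $Z$. Assign to the points $\gamma\in\Gamma$ of the cell distinct further points $\lambda(\gamma)\in\Lambda$ of that cell. Any remaining points of $\Lambda$ will not be moved.

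Let $\epsilon_0$ be given by Lemma 3.5 for $Y$. It suffices to find an $\epsilon_0$-determining $\eta$-perturbation $X$ of $\lambda(\Gamma)\cup Z$.

Put $\epsilon=\ell^{-d}/32$. Let $\theta$ and $b$ be given by Lemmas 3.4 and 3.7 for this $\epsilon$. Put $\kappa=2^{-d-1}\ell^{-d}|\mathcal B_\eta|$. Choose integers $R\ge2$ and $J\ge1$ such that
$$R^d\ge\frac{2^{d+1}}\kappa,\qquad m_\Omega-\frac{c_d\,b\,\kappa}{8(2\sqrt d)^{d+1}}\,J\le\frac12\log\epsilon_0.\tag{3.8}$$

Let $L$ be a large multiple of $\ell$, and consider nested grids of cubes of sides $L_j=R^jL$, $1\le j\le J$, each cube being a union of cells. We move the points separately in each cube $Q^*$ of side $L_J$. Let $\mathcal Q$ be the family of cubes of these $J$ grids that lie in $Q^*$. Its cardinality does not depend on $L$. Below, implied constants are independent of $L$ and $Q^*$.

For $Q\in\mathcal Q$ of side $L_j$ and a finite set $X'$, define
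$$w_Q=e^{bL_j},\qquad\Psi_Q(X')=\log\det(I+w_QA_{X'}).$$
Suppose that $X'$ has $n'=O(L^d)$ points, all within distance $1$ of $Q$. Then $A_{X'}$ has norm at most $n'$ and rank at most $Mn'$. By Lemma 3.7 and the min-max principle, all but $(1+\epsilon)|Q|$ of its eigenvalues are at most $n'w_Q^{-2}$. Hence, for large $L$,
$$\Psi_Q(X')\le(1+\epsilon)|Q|\log(1+n'w_Q)+\frac{M(n')^2}{w_Q}\le(1+2\epsilon)|Q|\log w_Q.\tag{3.9}$$

**Step 1: moving $\lambda(\Gamma)$.** For $t\in\mathbb C$ and $Q\in\mathcal Q$, let
$$x_\gamma(t)=\lambda(\gamma)+t(\gamma-\lambda(\gamma)),\qquad\mathcal S_Q(t)f=(S_{x_\gamma(t)}f)_{\gamma\in\Gamma\cap Q}.$$
By Lemma 3.4, $\mathcal S_Q(1)$ has at least $r_Q=\lceil(1-\epsilon)|Q|\rceil$ singular values in $[\sqrt\theta,\infty)$. Compress $\mathcal S_Q(t)$ to the first $r_Q$ left and right singular vectors of $\mathcal S_Q(1)$. Let $\varphi_Q(t)$ be the determinant of the resulting matrix. This is an entire function, and by (3.1),
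$$\log|\varphi_Q(1)|\ge-O(L^d),\qquad\max_{|t|\le2}\log|\varphi_Q(t)|\le O(L^d\log L).\tag{3.10}$$
The product $\varphi=\prod_{Q\in\mathcal Q}\varphi_Q$ satisfies bounds of the same form.

Put $t_0=\eta/(\ell\sqrt d)<1$. Let $\alpha>0$ be the harmonic measure of the slit $[0,t_0]$, seen from the point $1$, in the domain $\{|t|<2\}\setminus[0,t_0]$. The two-constants theorem gives
$$\log|\varphi(1)|\le\alpha\max_{[0,t_0]}\log|\varphi|+(1-\alpha)\max_{|t|=2}\log|\varphi|.$$
Thus $\log|\varphi(t)|\ge-O(L^d\log L)$ for some $t\in[0,t_0]$. By the upper bound in (3.10), each factor also satisfies $\log|\varphi_Q(t)|\ge-O(L^d\log L)$.

Fix this $t$ and move $\lambda(\gamma)$ to $x_\gamma(t)$, a displacement of at most $\eta$. Let $X_Q=\{x_\gamma(t):\gamma\in\Gamma\cap Q\}$. The product of the $r_Q$ largest eigenvalues of $A_{X_Q}$ is at least $|\varphi_Q(t)|^2$. For large $L$ and all $Q\in\mathcal Q$, we conclude that
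$$\Psi_Q(X_Q)\ge r_Q\log w_Q-O(L^d\log L)\ge(1-2\epsilon)|Q|\log w_Q.\tag{3.11}$$

**Step 2: moving $Z$.** Move each $z\in Z\cap Q^*$ independently to a uniformly distributed point $\tilde z\in z+\mathcal B_\eta$. Fix $Q\in\mathcal Q$ and write $w=w_Q$. List the points of $Z\cap Q$ as $z_1,\dots,z_n$, where $n=|Q|\ell^{-d}$. Put
$$G_i=I+wA_{X_Q\cup\{\tilde z_1,\dots,\tilde z_i\}},\qquad u_i(y)=\|S_yG_{i-1}^{-1}S_y^*\|.$$
Then
$$\frac{\det G_i}{\det G_{i-1}}=\det\big(I_M+wS_{\tilde z_i}G_{i-1}^{-1}S_{\tilde z_i}^*\big)\ge1+wu_i(\tilde z_i).$$

Let $\chi_i$ be the indicator of the event $u_i(\tilde z_i)>w^{-1/2}$. Each such event increases $\log\det G_i$ by at least $\frac12\log w$. By (3.9) and (3.11), the total increase is at most $4\epsilon|Q|\log w$. Therefore, for every outcome,
$$\sum_i\chi_i\le8\epsilon|Q|=n/4 .$$

Let $p_i$ be the proportion of $z_i+\mathcal B_\eta$ on which $u_i>w^{-1/2}$. This is the conditional expectation of $\chi_i$ given $\tilde z_1,\dots,\tilde z_{i-1}$. The variables $p_i-\chi_i$ are martingale differences of variance at most $1/4$. By Chebyshev's inequality, the probability that $\sum_ip_i>n/2$ is at most $4/n$.

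Since $\#\mathcal Q$ is independent of $L$, for large $L$ we can fix an outcome with $\sum_ip_i\le n/2$ for every $Q\in\mathcal Q$. Define
$$E_Q=\bigcup_{i=1}^n\{y\in z_i+\mathcal B_\eta:u_i(y)\le w^{-1/2}\}.$$
A point lies in at most $2^d$ of these balls, so $|E_Q|\ge\kappa|Q|$.

Carry out Steps 1 and 2 in every $Q^*$, with the same $L$, and let $X$ be the set of all moved points. Since $|S_yf|^2\le u_i(y)\langle G_{i-1}f,f\rangle$, we have
$$|S_yf|^2\le w_Q^{-1/2}\big(\|f\|^2+e^{bL_J}\langle A_Xf,f\rangle\big),\qquad y\in E_Q.\tag{3.12}$$

**Step 3: summing over the scales.** Suppose that $\|f\|^2+e^{bL_J}\langle A_Xf,f\rangle\le1$, and let $y_0\in\mathbb R^d$. Let $Q_j$ be the grid cube of side $L_j$ containing $y_0$. Each $E_{Q_j}$ lies within distance $1$ of $Q_j$. By (3.8), the disjoint sets $E_j'=E_{Q_j}\setminus\bigcup_{i<j}E_{Q_i}$ therefore satisfy
$$|E_j'|\ge\kappa L_j^d-(2L_j/R)^d\ge\tfrac12\kappa L_j^d .$$

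On $E_j'$ we have $\log|S_yf|\le-bL_j/4$ by (3.12), and $1+|y-y_0|\le2\sqrt d\,L_j$. Elsewhere, $\log|S_yf|\le0$. Lemma 3.8 and (3.8) give
$$\log|S_{y_0}f|\le m_\Omega-c_d\sum_{j=1}^J\frac{\kappa L_j^d}2\cdot\frac{bL_j/4}{(2\sqrt d\,L_j)^{d+1}}\le\frac12\log\epsilon_0 .$$
By homogeneity, $X$ is $\epsilon_0$-determining, with $K=\epsilon_0e^{bL_J}$. Lemma 3.5 completes the proof. ∎

## 4 Derivatives and bunched sampling

### 4.1 The critical density

Let $\tau_0,\dots,\tau_s\in\mathbb R^d$ be distinct, and consider the measurements
$$D^\alpha f(x_n+\tau_j),\qquad n\in I,\quad|\alpha|_1\le k,\quad0\le j\le s.\tag{4.1}$$
A perturbation of $\{x_n\}$ moves each bunch rigidly.

**Corollary 4.1.** *Let $\Omega$ be compact and of positive measure. All three parts of Theorem 3.1 hold for the measurements (4.1), with*
$$\rho=\frac{|\Omega|}{(2\pi)^d\,(s+1)\binom{k+d}{d}} .$$

*Proof.* The $M=(s+1)\binom{k+d}d$ filters $(i\omega)^\alpha e^{i\omega\cdot\tau_j}$ are entire and linearly independent, and $|H|\ge1$. For a proper subspace $W$, the set $\Omega_W$ lies in the zero set of a nontrivial linear combination of them. It is therefore null, and only $W=\mathbb C^M$ contributes to $\rho$. ∎

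The critical density does not depend on the shape or width of the bunch. The case $s=0$ shows that the necessary density of [12] is sharp in every dimension.

### 4.2 Generic sets

We now take $s=0$. For $\Lambda=\{x_n\}_{n\in I}$ and $u\in\ell^\infty(I;\mathbb R^d)$, write $\Lambda_u=\{x_n+u_n\}_{n\in I}$. The next result extends the universal sampling sets of [20] to derivatives.

**Corollary 4.2.** *Let $\Lambda$ be relatively separated. For all $u$ in a dense $G_\delta$ subset of $\ell^\infty(I;\mathbb R^d)$, the following holds. Whenever $k\ge0$ and $\Omega$ is a compact set with*
$$0<\frac{|\Omega|}{(2\pi)^d}<\binom{k+d}dD^-(\Lambda),\tag{4.2}$$
*there are $A,B>0$ such that*
$$A\|f\|^2\le\sum_{n\in I}\sum_{|\alpha|_1\le k}|D^\alpha f(x_n+u_n)|^2\le B\|f\|^2,\qquad f\in\mathrm B(\Omega).\tag{4.3}$$

*Proof.* Fix $k$ and $\Omega$ satisfying (4.2). The set of $u$ for which (4.3) holds is open by (2.2). It is dense by Corollary 4.1, applied to each $\Lambda_u$. Every compact set satisfying (4.2) lies in a finite union of closed rational cubes that also satisfies (4.2). Thus countably many pairs $(k,\Omega)$ suffice, and Baire's theorem applies. ∎

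### 4.3 The gap condition

Let $|\cdot|_*$ be a norm with unit ball $\mathcal B_*$. As in [1], measure gaps by $\delta(\Lambda)=\sup_x\inf_n|x-x_n|_*$. Let $\vartheta\ge1$ be the translative covering density of $\mathcal B_*$, that is, the infimum of $|\mathcal B_*|D^-(\Lambda)$ over relatively separated sets with $\delta(\Lambda)\le1$.

**Corollary 4.3.** *Let $\Omega$ be compact and of positive measure, and put*
$$\delta_k=2\pi\left(\frac{\vartheta\binom{k+d}d}{|\mathcal B_*|\,|\Omega|}\right)^{1/d}.$$
*If $\Lambda$ is relatively separated and $\delta(\Lambda)<\delta_k$, then (4.3) holds for an open dense set of $u$. For every $\delta>\delta_k$, there is a relatively separated $\Lambda$ with $\delta(\Lambda)\le\delta$ for which (4.3) fails for every $u$.*

*Proof.* By scaling, the infimum of $D^-(\Lambda)$ over sets with $\delta(\Lambda)\le\delta$ is $\vartheta/(|\mathcal B_*|\delta^d)$. This equals $\rho$ when $\delta=\delta_k$. The first claim follows from the proof of Corollary 4.2, and the second from Theorem 3.1(a). ∎

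For $\Omega=[-1,1]$ and the usual distance, $\delta_k=(k+1)\pi/2$, the classical value for uniform sampling. For the unit disc and the Euclidean norm, $\vartheta=2\pi/(3\sqrt3)$ and
$$\delta_k=\Big(\frac{4\pi(k+1)(k+2)}{3\sqrt3}\Big)^{1/2}\approx1.555\sqrt{(k+1)(k+2)} .$$
The corresponding bound in [1] is asymptotic to $(k+1)/e$. That bound needs no perturbation and comes with explicit frame bounds.

## 5 Conclusions

For a bounded spectrum and filters with $|H|$ bounded above and below, the critical density of Papoulis' scheme on nonuniform sets is $\rho(\Omega,H)$. For compact spectra and piecewise analytic filters, any larger density is sufficient after an arbitrarily small perturbation of the points.

Several questions are not settled here. We do not know whether Theorem 3.1(c) holds for merely measurable filters, and we make no claim at the critical density itself. It would be useful to have explicit frame bounds in terms of the excess density and the size of the perturbation. Finally, Corollary 4.3 concerns generic sets, and does not determine the best gap constant valid for every set, which is a separate question raised in [1].
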